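# A Short Proof of the Optimal Preemptive Scheduling Theorem for General Target Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ jobs that are to be scheduled preemptively on $m\le n$ uniformly related machines so as to minimize a symmetric, convex and monotone function of the machine loads. Epstein and Tassa showed that the optimal value equals the minimum of a mathematical program with $m$ linear constraints on $m$ nonnegative variables, and that it is attained with at most $2(m-1)$ preemptions. We give a short, self-contained proof of both statements. We put the $j$th largest job on the $j$th fastest machine and then correct the schedule by at most $n-1$ exchanges, in each of which two jobs trade places from some time on. Unlike the earlier constructions, this one uses no composite machines and no residual instance whose feasibility has to be maintained.

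**Keywords:** Preemptive scheduling, Uniformly related machines, Majorization, Mathematical programming.

## 1 Introduction

This paper concerns preemptive scheduling under a general target function of the machine loads. An instance is given by:

- jobs $J_1,\dots,J_n$ with weights $w_1\ge\cdots\ge w_n>0$;
- machines $M_1,\dots,M_m$, $m\le n$, with speeds $s_1\ge\cdots\ge s_m>0$.

**Definition 1.1** *A schedule is a finite set of segments. A segment assigns one job to one machine during a time interval $[a,b)$, $0\le a<b$, and segments on the same machine do not overlap. Such a segment on $M_j$ gives its job $(b-a)s_j$ units of work.*

A schedule is *legal* if no job runs on two machines at once, and *complete* if every $J_i$ receives exactly $w_i$ units of work. The number of *preemptions* in a complete schedule is the number of segments minus $n$. The *load* $\lambda_j$ is the time at which $M_j$ finishes, or $0$ if it is unused. For a target function $f:[0,\infty)^m\to\mathbb R$, let $f_{opt}$ be the infimum of $f(\lambda_1,\dots,\lambda_m)$ over all complete and legal schedules. We call $f$ *monotone* if it is non-decreasing in each argument.

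For the makespan, $f=\max$, the optimal value was determined by Horvath, Lam and Sethi [5], and Gonzalez and Sahni [3] attained it with at most $2(m-1)$ preemptions. Simpler treatments were given by Shachnai, Tamir and Woeginger [8], Ebenlendr and Sgall [1], and Lawler and Martel [6]. Epstein and Tassa [2] settled the problem for all symmetric, convex and monotone $f$. Their main result, [2, Theorem 2.5], expresses $f_{opt}$ as the minimum of a mathematical program. Their Theorems 3.9 and 3.10 turn a solution of that program into an optimal schedule with at most $2(m-1)$ preemptions. We reprove these results here.

The shortest earlier arguments that we know are those of [1, 6]. They are written for the makespan, and [2] follows the same plan for general loads. Jobs are placed one at a time, and the free time that remains is organized into *composite* (or *virtual*) machines of time-varying speed, ordered by capacity. A job is placed on two neighboring composite machines, whose leftovers are then merged, or on the last one. The main task is to prove that the remaining composite machines still suffice for the remaining jobs; in [2] this is Lemma 3.8.

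Our proof does not have this task. We fill the machines completely at the outset, giving the jobs possibly wrong amounts of work, and afterwards we only rename jobs. Until $J_k$ has received enough, work moves only among $J_1,\dots,J_k$. Their total is therefore still the initial one, and the $k$th constraint of the program applies to it as it stands. Thus no inequality has to be re-established, nothing is reordered, and large and small jobs are handled by the same step.

Two ingredients are borrowed. Splicing two schedules at a time chosen by continuity is the basic step of the composite machine method [3, 1, 6]. Reaching a majorized vector by transfers between two coordinates, each of which makes one coordinate correct, is the classical argument of Muirhead and of Hardy, Littlewood and Pólya; see [4] and [7, Chapter 2]. Our contribution is to perform such transfers directly on a schedule, in an order for which both correctness and the bound $2(m-1)$ are immediate. The proofs use no result from these works.

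Section 2 shows that the program bounds every schedule from below, Proposition 2.1, and states the main result, Theorem 2.2. Section 3 presents Algorithm 3.1 and proves that it realizes every feasible point of the program, Theorem 3.2. Appendix A contains an example. Our algorithm is offline and takes the jobs in sorted order, so it does not replace the semi-online variant in [2, Section 3.2.1]. The methods of [2, Section 4] for solving the program for particular $f$ can be used with it unchanged.

## 2 Properties of schedules

Let $W_k=w_1+\cdots+w_k$ for $k<m$, and let $W_m=w_1+\cdots+w_n$. As in [2], let $\Omega$ be the set of nonnegative vectors $\boldsymbol\mu=(\mu_1,\dots,\mu_m)$ that satisfy

$$\sum_{j=1}^k\mu_j\ge W_k\quad(1\le k<m),\qquad \sum_{j=1}^m\mu_j=W_m. \tag{1}$$

Here $\mu_j$ stands for the work done by $M_j$. The set $\Omega$ is compact and contains $(W_m,0,\dots,0)$.

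The next proposition uses the standard bound on the rate at which $k$ jobs can be processed (compare [2, Proposition 2.4]). We apply it to the sorted loads of an arbitrary schedule. This makes it unnecessary to rearrange the schedule or to remove its idle times, as is done in [2, Propositions 2.1–2.3].

**Proposition 2.1** *Let $\ell_1\ge\cdots\ge\ell_m$ be the loads of a complete and legal schedule, sorted by size. Then there is a $\boldsymbol\mu\in\Omega$ such that $\mu_j/s_j\le\ell_j$ for all $j$.*

**Proof.** Fix $k\le m$. The jobs counted in $W_k$ occupy at most $k$ machines at any time. At time $t$, at most $r(t)=|\{j:\ell_j>t\}|$ machines are working. Hence these jobs receive work at a total rate of at most

$$\sum_{j\le\min(k,r(t))}s_j=\sum_{j=1}^k s_j\,\chi_{[0,\ell_j)}(t),$$

where $\chi_I$ is the indicator function of $I$. Integration over $t$ gives

$$W_k\le\sum_{j=1}^k s_j\ell_j. \tag{2}$$

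Define $\boldsymbol\mu$ through its partial sums,

$$\mu_1+\cdots+\mu_k=\min\Big(W_m,\ \sum_{j=1}^k s_j\ell_j\Big),\qquad 1\le k\le m.$$

Then $0\le\mu_k\le s_k\ell_k$ for all $k$, and (1) follows from (2) and $W_k\le W_m$. $\square$

We can now state the main result.

**Theorem 2.2** (Epstein and Tassa [2]) *If $f$ is symmetric, convex and monotone, then $f_{opt}$ is attained by a complete and legal schedule, and*

$$f_{opt}=\min_{\boldsymbol\mu\in\Omega}f\Big(\frac{\mu_1}{s_1},\dots,\frac{\mu_m}{s_m}\Big). \tag{3}$$

**Proof.** Given a complete and legal schedule, take $\boldsymbol\mu$ from Proposition 2.1. By symmetry and monotonicity,

$$f(\lambda_1,\dots,\lambda_m)=f(\ell_1,\dots,\ell_m)\ge f(\mu_1/s_1,\dots,\mu_m/s_m).$$

Conversely, Theorem 3.2 below provides, for every $\boldsymbol\mu\in\Omega$, a complete and legal schedule with loads $\mu_j/s_j$. So the two problems have the same infimum, and if one attains it then so does the other. The program attains it because $\Omega$ is compact and nonempty and $f$ is lower semicontinuous (see the note below). $\square$

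**A note on the convexity assumption.** Convexity serves only to give lower semicontinuity, as follows. Let $\mathbf y\in[0,\infty)^m$ and $0<\theta<1$. Every nonnegative $\mathbf z$ close enough to $\mathbf y$ satisfies $\mathbf z\ge\theta\mathbf y$, and hence $f(\mathbf z)\ge f(\theta\mathbf y)$. Moreover, $f(\theta\mathbf y)\to f(\mathbf y)$ as $\theta\to1$, because a convex function of $\theta\in(0,\infty)$ is continuous. For $f$ that is merely symmetric and monotone, the proof above gives (3) with an infimum in place of the minimum.

## 3 An exchange algorithm for a general target function

### 3.1 The algorithm

We work with legal schedules that need not be complete, and write $x_i$ for the work that $J_i$ receives in the current schedule. To *exchange $J_i$ and $J_k$ at time $t$* is to interchange the names of these two jobs in the part of the schedule from time $t$ on. This operation has three properties.

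**(E1)** The schedule remains legal, and every machine is busy at the same times as before. The sum $x_i+x_k$ and the work of all other jobs are unchanged.

**(E2)** New segments arise only from cutting at $t$, and at most one segment of each of the two jobs is cut.

**(E3)** By the choice of $t$, the new value of $x_i$ can be made any number between the old values of $x_k$ and $x_i$. Indeed, the new value is

$$\varphi(t)=(\text{work of }J_i\text{ before }t)+(\text{work of }J_k\text{ from }t\text{ on}),$$

measured in the old schedule. The function $\varphi$ is continuous, equals $x_k$ at $t=0$, and equals $x_i$ for large $t$.

The input of the algorithm is a vector $\boldsymbol\mu\in\Omega$.

**Algorithm 3.1**

1. *For $1\le j\le m$, run $J_j$ on $M_j$ during $[0,\mu_j/s_j)$. The other jobs do not run yet.*
2. *For $k=1,\dots,n$ (round $k$), repeat the following as long as $x_k<w_k$:*

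   (a) *Choose $i<k$ with $x_i>w_i$.*

   (b) *Exchange $J_i$ and $J_k$ at a time for which $x_i$ becomes $w_i$.*

### 3.2 Analysis

**Theorem 3.2** *For every $\boldsymbol\mu\in\Omega$, Algorithm 3.1 outputs a complete and legal schedule in which each $M_j$ is busy exactly during $[0,\mu_j/s_j)$. The schedule has at most $2(m-1)$ preemptions.*

**Proof.** Legality and the busy periods are right after Step 1, and they stay so by (E1).

*The steps can be carried out.* Suppose that $x_k<w_k$ during round $k$. All exchanges so far were among $J_1,\dots,J_k$, so by (E1) and (1),

$$x_1+\cdots+x_k=\mu_1+\cdots+\mu_{\min(k,m)}\ge w_1+\cdots+w_k.$$

Hence some $i<k$ has $x_i>w_i$. For any such $i$ we have $x_k<w_k\le w_i<x_i$, so (E3) supplies the time required in Step 2(b).

*The output is complete.* After Step 2(b), $x_i=w_i$ and round $i$ is over, so $J_i$ is never exchanged again. Since $i<n$, there are at most $n-1$ exchanges, and the algorithm stops. Round $k$ ends with $x_k\ge w_k$, and later $x_k$ can change only to $w_k$. As $\sum_k x_k=W_m=\sum_k w_k$ throughout, at the end $x_k=w_k$ for all $k$.

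*The number of preemptions.* Step 1 creates at most $m$ segments. In each of the $n-m$ rounds $k>m$, the job $J_k$ starts with no segment. Such a round therefore has a first exchange, and by (E2) that exchange adds at most one segment. There are at most $(n-1)-(n-m)=m-1$ other exchanges, and each adds at most two segments. The total is at most

$$m+(n-m)+2(m-1)=n+2(m-1).\qquad\square$$

This completes the proof of Theorem 2.2. Note that the loads $\mu_j/s_j$ were not required to be sorted. The two theorems together give our final statement.

**Theorem 3.3** *Let $f$ be symmetric, convex and monotone, and let $\boldsymbol\mu$ attain the minimum in (3). On input $\boldsymbol\mu$, Algorithm 3.1, which does not depend on $f$, outputs an optimal schedule with at most $2(m-1)$ preemptions.*

The bound $2(m-1)$ cannot be lowered, even for the makespan [3].

### 3.3 Implementation

Store each $x_i$, together with the segments of $J_i$ in order of time. In Step 2(a) take the smallest eligible $i$. This index only increases, so all the choices together take $O(n)$ operations. The function $\varphi$ is linear between consecutive endpoints of segments of $J_i$ and $J_k$. One scan of their two lists therefore solves $\varphi(t)=w_i$ and performs the exchange.

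The lists are short. Consider the number of segments minus the number of jobs that have a segment. It is $0$ after Step 1. Both jobs have positive work after an exchange, so the first exchange of a round $k>m$ does not raise this difference, and each of the at most $m-1$ other exchanges raises it by at most $2$. Hence no job ever has more than $2m-1$ segments. Given $\boldsymbol\mu$ and the sorted weights, the algorithm uses $O(nm)$ arithmetic operations.

## A An example

Let the speeds be $(1,\frac12,\frac14)$, the weights $(5,3,3,3)$, and $\boldsymbol\mu=(8,4,2)\in\Omega$. Step 1 runs $J_1,J_2,J_3$ on $M_1,M_2,M_3$ during $[0,8)$, so $(x_1,\dots,x_4)=(8,4,2,0)$. Rounds 1 and 2 do nothing. The remaining rounds proceed as follows.

| Round | Jobs exchanged | Time | $(x_1,\dots,x_4)$ afterwards |
|---|---|---|---|
| 3 | $J_1,J_3$ | 4 | $(5,4,5,0)$ |
| 4 | $J_2,J_4$ | 6 | $(5,3,5,1)$ |
| 4 | $J_3,J_4$ | 5 | $(5,3,3,3)$ |

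The output has three preemptions:

- $M_1$ runs $J_1$ in $[0,4)$, $J_3$ in $[4,5)$ and $J_4$ in $[5,8)$.
- $M_2$ runs $J_2$ in $[0,6)$ and $J_3$ in $[6,8)$.
- $M_3$ runs $J_3$ in $[0,4)$ and $J_1$ in $[4,8)$.
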